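# Two-Stage Data Synthesization Revisited: An Elementary Proof of the Privacy–Prediction Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Lin, Fan and Zhou (2026) bound the prediction error and the disclosure risk of a two-stage method for generating synthetic data. Their proof combines a stability theorem, two concentration results and a second-order expansion of operator inverses. We give a short, self-contained proof that needs none of these. It uses the stationarity conditions of two ridge regressions and one exponential moment bound. It also removes the lower bound on the user's regularization parameter in the well-specified case, and replaces the total variation term by a square root that is free of that parameter. The original statement needs conventions on the confidence level, the hybrid law and the meaning of the disclosure bound. We state them and show by examples that they are necessary.

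## 1. Introduction

A synthetic dataset should conceal individual records and still support accurate prediction. Liu et al. (2026) pursue these goals in two stages. The data provider first blends the original inputs with synthetic ones, and then labels the blended inputs with a kernel ridge regression (KRR) fitted to the original data. Their Theorem 1 states that a user who runs KRR on the released data attains the usual optimal rate, up to a total variation term. It also bounds the fraction of disclosed records.

Most of the work lies in the prediction bound. The original proof writes the user's estimator as a product of resolvents, splits its error into a stability term and four further terms, and estimates these at two regularization levels.

We start from the fact that the released labels are exact values of a function in the hypothesis space. A sign argument then lets us replace the user's regularization parameter by the provider's. What remains is to control the noise and to compare population norms with empirical norms. One lemma serves both purposes.

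### 1.1. Contributions

On the methodological side, we prove the theorem from two lemmas and two short propositions. Beyond basic facts on Mercer kernels, the tools are the inequalities of Markov, Jensen and Cauchy–Schwarz, a Gaussian integral and the Schur product theorem. No learning rate, stability theorem, or vector or operator concentration inequality is imported.

On the practical side, the proof shows that in the well-specified case the user need not tune anything. Every positive regularization parameter up to the provider's has the same guarantee.

### 1.2. Organization

Section 2 fixes the model and reviews earlier work. Section 3 states the theorem and compares it with the original. Section 4 gives the examples behind our conventions, and Section 5 concludes. The Appendix contains the entire proof.

## 2. Problem Setting and Related Work

### 2.1. Problem setting

Let $K$ be a Mercer kernel on a compact metric space $\mathcal X$, with reproducing kernel Hilbert space $\mathcal H_K$. Put $K_x=K(x,\cdot)$ and $\kappa=\max_x\sqrt{K(x,x)}>0$. The original data are $D=\{(x_i,y_i)\}_{i=1}^n$, where the inputs $X=(x_i)$ are i.i.d. with law $\rho_X$ and
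$$y_i=f^\star(x_i)+\varepsilon_i .$$

Call a random vector $\zeta\in\mathbb R^n$ *sub-Gaussian* if $\mathbb E\exp(c^\top\zeta)\le\exp(|c|^2/2)$ for all $c\in\mathbb R^n$. We assume that $\varepsilon/M$ is sub-Gaussian given $X$. This covers the Gaussian model of Liu et al. (2026), with $M$ the standard deviation. It also covers the usual bounded model $|y_i|\le M$.

The released inputs $Z=(z_i)_{i=1}^n$ are i.i.d. with a law $\nu$ on $\mathcal X$. Their joint distribution with $D$ is unrestricted. The provider's and the user's estimators are
$$g=\arg\min_{v\in\mathcal H_K}\Big\{\frac1n\sum_{i}(v(x_i)-y_i)^2+\lambda\|v\|_K^2\Big\},\tag{1}$$
$$f=\arg\min_{v\in\mathcal H_K}\Big\{\frac1n\sum_{i}(v(z_i)-g(z_i))^2+\lambda^*\|v\|_K^2\Big\},\tag{2}$$
with $\lambda,\lambda^*>0$. Liu et al. denote them by $f_{D,\lambda}$ and $f^{DK}_{D^*_\alpha,\lambda^*}$. Errors are measured in the norm $\|\cdot\|_\rho$ of $L^2_{\rho_X}$. We set
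$$\tau=\|\rho_X-\nu\|_{tv}=\sup_A|\rho_X(A)-\nu(A)| .$$
This is the smaller of the two usual normalizations, so our bounds hold for both.

Given a synthesization distribution $\rho_X^*$ and $\alpha\in[0,1]$, Liu et al. describe the first stage in two ways.

- Their prediction bound postulates the *hybrid law* $\nu=\alpha\rho_X+(1-\alpha)\rho_X^*$.
- Their privacy bound uses the *averaging rule* $z_i=\alpha x_i+(1-\alpha)x_i^*$ in $\mathbb R^d$, where the $x_i^*$ are i.i.d. with law $\rho_X^*$ and independent of $X$.

Working with a general $\nu$ covers both.

**Definition 1** (Liu et al. 2026)**.** For inputs in $\mathbb R^d$ and $\eta>0$, the location-based interval disclosure $LID(X,Z,\eta)$ is the fraction of indices $i$ such that $|x_i^{(j)}-z_i^{(j)}|\le\eta$ for some coordinate $j$.

### 2.2. Related work

The optimal rate for a single KRR fit is due to Caponnetto and De Vito (2007). Mourtada and Rosasco (2022) give an elementary analysis of a single fit in expectation, and Ma et al. (2023) treat covariate shift under conditions on the likelihood ratio. The use of one kernel estimator's predictions as labels is studied by Mobahi et al. (2020), Wang (2023) and Yamamoto and Wainwright (2026). The closest work is Liu et al. (2026) itself, and we know of no other proof of its theorem. Table 1 compares the two arguments.

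**Table 1. Ingredients of the prediction bound**

| Task | Liu et al. (2026) | This paper |
|---|---|---|
| Error decomposition | Resolvent identities at levels $\lambda$ and $\lambda^*$ | Stationarity, at level $\lambda$ only |
| Noise | Bound quoted from Lin et al. (2017) | Lemma 1 |
| Random inputs | Operator Bernstein inequality (Hsu et al. 2014) and second-order decomposition | Lemma 1 after symmetrization |
| Change of input law | Total stability (Köhler and Christmann 2022) | Definition of total variation |

Total stability compares the measures on which two estimators are trained, and here those measures are empirical. A bound in terms of $\|\rho_X-\nu\|_{tv}$ must therefore also account for the sampling fluctuation of $Z$. Our Lemma 2 does so.

The individual devices we use are known.

- Deriving error bounds from the optimality of an estimator is the "basic inequality" method (van de Geer 2000).
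- The Gaussian linearization in Lemma 1 is taken from Hsu et al. (2012).
- The symmetrization in Lemma 2 is that of offset Rademacher processes, which Liang et al. (2015) also reduce to a quadratic form for linear classes. Kanade et al. (2022) and Puchkin and Zhivotovskiy (2023) study exponential moments of such processes.
- Norm comparisons like Lemma 2 are available from local Rademacher theory (Bartlett et al. 2005).
- Mücke (2018) and Celisse and Wahl (2021), among others, compare empirical and population effective dimensions.

Our contribution is the treatment of the second fit and the reduction of the required probability estimates to one short lemma. The privacy argument is essentially that of Liu et al., with a conditioning step that justifies multiplying over coordinates.

## 3. Theoretical Verification

Let $L_Kv=\int_{\mathcal X}v(x)K_x\,d\rho_X(x)$. We use the same assumption as Liu et al. (2026).

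**Assumption 1.** There are $r>0$ and $h^\star\in L^2_{\rho_X}$ with $f^\star=L_K^rh^\star$. There are also $s\in(0,1]$ and $C_0\ge1$ such that
$$\mathcal N(t):=\operatorname{Tr}\big(L_K(L_K+t)^{-1}\big)\le C_0t^{-s}\qquad\text{for all }t>0 .$$

Below, $\sim$ means that the ratio of the two sides lies between fixed positive constants.

**Theorem 1.** *Let $\delta\in(0,1)$ and*
$$q=\max\big\{1,\ n^{-\frac{s}{2r+s}}\log(1/\delta)\big\}.$$
*Suppose that Assumption 1 holds together with one of the following conditions:*

*(i) $\frac12\le r\le1$, $\lambda\sim n^{-\frac1{2r+s}}$ and $0<\lambda^*\le\lambda$;*

*(ii) $0<r<\frac12$, $\lambda\sim n^{-\frac1{1-r}}$ and $n^{-1}\log^4n\le\lambda^*\le\lambda$, with $|f^\star|\le M$ if $q>1$.*

*Then, with confidence $1-\delta$,*
$$\|f-f^\star\|_\rho\le\frac{2\tau}{\lambda^*}+C'q\,n^{-\frac r{2r+s}} .\tag{3}$$
*For the hybrid law, the first term equals $\frac{2(1-\alpha)}{\lambda^*}\|\rho_X-\rho_X^*\|_{tv}$. In case (i), on the same event,*
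$$\|f-f^\star\|_\rho\le C'\big(\sqrt{q\tau}+q\,n^{-\frac r{2r+s}}\big).\tag{4}$$
*The constant $C'$ depends only on $C_0,M,r,s,\kappa,\|h^\star\|_\rho$ and the constants in $\sim$.*

*For the averaging rule, suppose that $\rho_X$ or $\rho_X^*$ is uniform on $(a,b)^d$ and that $\beta:=\frac{2\eta}{(b-a)(1-\alpha)}\le1$. Then*
$$\mathbb E\,LID(X,Z,\eta)\le1-(1-\beta)^d .\tag{5}$$

Three remarks relate this statement to the original one.

- *Confidence level.* If $\delta\ge\exp(-n^{s/(2r+s)})$, then $q=1$ and (3) is exactly the inequality of Liu et al., with a constant free of $\delta$. Section 4.1 shows that no such constant works once $q$ is unbounded. Their proof ends with a factor $\log(4/\delta)$ that their statement omits. Since $q\le\log(4/\delta)$, inequality (3) gives that version for every $\delta$.

- *Range of parameters.* Both original cases are covered. Case (i) drops the lower bound on $\lambda^*$, and case (ii) drops the condition $3r+s-\epsilon r\ge1$. In case (ii), here and in the original, the constraints on $\lambda$ and $\lambda^*$ are compatible for only finitely many $n$. Section 4.2 shows that the claimed rate fails if the lower bound on $\lambda^*$ is removed there.

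- *Disclosure.* Liu et al. write (5) without the expectation, although the expectation is what their proof computes. Section 4.4 shows that it is needed. For the realized value, Hoeffding's (1963) inequality for means of independent indicators gives $LID\le\mathbb E\,LID+\sqrt{\log(1/\delta)/(2n)}$ with confidence $1-\delta$.

## 4. Necessity of the Conventions

These examples are not used in the proof. The noise in them is standard Gaussian.

### 4.1. The confidence factor

Take case (i) with $K\equiv1$, $f^\star=0$ and $\nu=\rho_X$. Then $f$ is the constant $\bar\varepsilon/((1+\lambda)(1+\lambda^*))$, where $\bar\varepsilon$ is the mean of the noise. For $q>1$, the $(1-\delta)$-quantile of the error has order
$$\sqrt{\log(1/\delta)/n}=\sqrt q\;n^{-\frac r{2r+s}} .$$
So a bound free of $\delta$ can hold only while $q$ stays bounded.

### 4.2. The case $r<1/2$

Let $\rho_X$ be uniform on $n$ points, $K(x,x')=\mathbf 1\{x=x'\}$, $f^\star=0$ and $Z=X$. Assumption 1 holds with $s=C_0=1$. Take $\lambda^*=\lambda=n^{-1/(1-r)}\le1/n$. At a point $x_i$ sampled exactly once,
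$$|f(x_i)|=|\varepsilon_i|/(1+n\lambda)^2\ge|\varepsilon_i|/4 .$$
The fraction of such points tends to $1/e$ in probability, so the error does not tend to zero.

### 4.3. The hybrid law

The averaging rule does not in general produce the hybrid law, and under that rule $\tau$ cannot be replaced by $(1-\alpha)\|\rho_X-\rho_X^*\|_{tv}$.

Let $\mathcal X$ be the closed unit disc, let $\rho_X=\rho_X^*$ be uniform on its boundary, and let $0<\alpha<1$. Take $K(x,x')=|x|^m|x'|^m$ and $f^\star(x)=|x|^m$. Then $\kappa=C_0=\|h^\star\|_\rho=1$ for all $m$, and
$$f=\frac{\theta_m}{\theta_m+\lambda^*}\cdot\frac{\bar y}{1+\lambda}\,f^\star,\qquad \theta_m=\frac1n\sum_i|z_i|^{2m},$$
where $\bar y=1+\bar\varepsilon$. Almost surely every $|z_i|<1$. For each $n$, the error therefore tends to $1$ as $m\to\infty$, although $\rho_X=\rho_X^*$.

### 4.4. The disclosure bound

Let $\rho_X$ be uniform on $(a,b)^d$ and let $\rho_X^*$ be the point mass at the center. For $\beta<1$, the number of disclosed records is binomial with success probability $1-(1-\beta)^d$. Thus (5) is an equality, and the realized $LID$ exceeds the bound with probability tending to $1/2$.

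The restriction on $\beta$ is also needed. For $\beta=d=2$ every record is disclosed, while $1-(1-\beta)^d=0$.

## 5. Conclusions

The prediction guarantee for two-stage synthesization follows from two stationarity conditions and one moment bound. In the well-specified case, a change of input law costs at most a multiple of $\sqrt{q\tau}$, however little the user regularizes.

Like the original analysis, ours concerns independent records. Latin hypercube sampling and nearest-neighbor matching, which Liu et al. use in their implementation, create dependence between records and require a separate argument.

## Appendix. Proofs

We write $\lesssim$ for an inequality up to a constant with the dependence allowed for $C'$. We use the following standard facts on Mercer kernels.

- The space $\mathcal H_K$ is separable, so the suprema below are measurable.
- The operator $L_K^{1/2}$ maps $L^2_{\rho_X}$ into $\mathcal H_K$ with norm at most one.
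- On $\mathcal H_K$ we have $L_K=\int K_x\otimes K_x\,d\rho_X$, with the same nonzero eigenvalues as on $L^2_{\rho_X}$. In particular, $\|v\|_\rho^2=\langle v,L_Kv\rangle_K$.

### A.1. Variational representation and error decomposition

Let $\|v\|_X^2=\frac1n\sum_iv(x_i)^2$ and $\langle\varepsilon,v\rangle_X=\frac1n\sum_i\varepsilon_iv(x_i)$, and define $\|v\|_Z$ likewise. Put
$$[v]_\bullet^2=\|v\|_\bullet^2+\lambda\|v\|_K^2,\qquad\bullet\in\{\rho,X,Z\}.$$
In case (i), randomness enters only through three inequalities, each required for all $v\in\mathcal H_K$:
$$|\langle\varepsilon,v\rangle_X|\lesssim\sqrt q\,\lambda^r[v]_X,\tag{6}$$
$$[v]_\rho^2\lesssim q[v]_X^2,\tag{7}$$
$$[v]_\rho^2\lesssim q[v]_Z^2+\tau\|v\|_K^2 .\tag{8}$$

**Proposition 1.** *In case (i), inequalities (6)–(8) imply $\|f-f^\star\|_\rho\lesssim q\lambda^r+\sqrt{q\tau}$.*

**Proof.** Write $f^\star=L_K^{r-1/2}w$ with $\|w\|_K\le\|h^\star\|_\rho$, so that $\|f^\star\|_K\lesssim1$. Since $\lambda^{2-2r}\sigma^{2r-1}\le\sigma+\lambda$ for $\sigma\ge0$,
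$$\lambda|\langle f^\star,v\rangle_K|\le\lambda\|w\|_K\|L_K^{r-1/2}v\|_K\le\|h^\star\|_\rho\,\lambda^r[v]_\rho .\tag{9}$$

*First fit.* Let $u_1=g-f^\star$. Differentiate the objective in (1) at $g$ in the direction $u_1$, and apply (6), (9) and (7):
$$[u_1]_X^2=\langle\varepsilon,u_1\rangle_X-\lambda\langle f^\star,u_1\rangle_K\lesssim\sqrt q\,\lambda^r[u_1]_X .$$
Hence $[u_1]_X\lesssim\sqrt q\,\lambda^r$, and (7) gives $\|u_1\|_\rho\lesssim q\lambda^r$. As $r\ge\frac12$ and $\lambda\lesssim1$, we also get
$$\|g\|_K\le\|f^\star\|_K+\lambda^{-1/2}[u_1]_X\lesssim\sqrt q .$$

*Second fit.* Let $u_2=g-f$. Differentiating the objective in (2) at $f$ in the direction $u_2$ gives $\|u_2\|_Z^2=\lambda^*\langle f,u_2\rangle_K$. In particular $\langle f,u_2\rangle_K\ge0$, so
$$\|f\|_K^2+\|u_2\|_K^2\le\|g\|_K^2\qquad\text{and}\qquad\|u_2\|_Z^2\le\lambda\langle f,u_2\rangle_K .\tag{10}$$
Add $\lambda\|u_2\|_K^2$ to the second inequality, substitute $g=u_1+f^\star$, and use (9):
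$$[u_2]_Z^2\le\lambda\langle g,u_2\rangle_K\le[u_1]_X[u_2]_Z+\|h^\star\|_\rho\,\lambda^r[u_2]_\rho .$$
Thus $[u_2]_Z^2\lesssim q\lambda^{2r}+\lambda^r[u_2]_\rho$. Inserting this and $\|u_2\|_K^2\lesssim q$ into (8) yields
$$[u_2]_\rho^2\lesssim q^2\lambda^{2r}+q\lambda^r[u_2]_\rho+q\tau .$$
Therefore $[u_2]_\rho\lesssim q\lambda^r+\sqrt{q\tau}$. The claim follows because $f-f^\star=u_1-u_2$. ∎

### A.2. Norm differences and error derivation

The two lemmas below hold for any i.i.d. sample $Z$ with any law $\nu$. Set
$$t=\lambda+\kappa^2\Big(\tau+\frac1n\Big),\qquad\omega=\frac4n\Big(2\mathcal N(\lambda)+1+\log\frac3\delta\Big).$$
Integrating the definition of $\tau$ over level sets gives
$$\Big|\int F\,d\rho_X-\int F\,d\nu\Big|\le\tau\sup F\qquad\text{for bounded measurable }F\ge0 .\tag{11}$$

**Lemma 1.** *Let $\zeta$ be sub-Gaussian given $Z$. Let $\phi_1,\dots,\phi_n$ be vectors of norm at most one in a Hilbert space, determined by $Z$. Then*
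$$W=\sup_{0\ne v\in\mathcal H_K}\frac{\big\|\frac1n\sum_i\zeta_iv(z_i)\phi_i\big\|^2}{\|v\|_Z^2+t\|v\|_K^2}\qquad\text{satisfies}\qquad\mathbb E\exp\frac{n(W-\omega)}4\le\frac\delta3 .$$

**Proof.** Let $T=\frac1n\sum_iK_{z_i}\otimes K_{z_i}$ and $\psi_i=(T+t)^{-1/2}K_{z_i}$. The denominator of $W$ is $\|(T+t)^{1/2}v\|_K^2$, so $\sqrt W$ is the norm of the operator $\frac1n\sum_i\zeta_i\langle\psi_i,\cdot\rangle_K\,\phi_i$. Bounding it by the Hilbert–Schmidt norm gives
$$nW\le\zeta^\top G\zeta,\qquad G_{ij}=\langle\phi_i,\phi_j\rangle H_{ij},\qquad H_{ij}=\tfrac1n\langle\psi_i,\psi_j\rangle_K .$$
The matrix $H$ has the same nonzero eigenvalues as $B=\frac1n\sum_i\psi_i\otimes\psi_i=T(T+t)^{-1}$, so $0\preceq H\preceq I$. By Schur's theorem, entrywise products of positive semidefinite matrices are positive semidefinite. Applied to the Gram matrix of the $\phi_i$ with $H$ and with $I-H$, it gives $0\preceq G\preceq\operatorname{diag}(\|\phi_i\|^2)\preceq I$. Also $\operatorname{Tr}G\le\operatorname{Tr}H=\operatorname{Tr}B$.

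Let $\gamma$ be an independent standard Gaussian vector in $\mathbb R^n$. Conditionally on $Z$,
$$\mathbb E\,e^{\zeta^\top G\zeta/4}=\mathbb E\,e^{\gamma^\top G^{1/2}\zeta/\sqrt2}\le\mathbb E\,e^{\gamma^\top G\gamma/4}=\det(I-G/2)^{-1/2}\le e^{\operatorname{Tr}B/2},$$
where the last step uses $(1-x/2)^{-1}\le e^x$ on $[0,1]$.

It remains to average over $Z$. Put $P=L_K(L_K+t)^{-1}$ and $k(z)=\langle K_z,(L_K+t)^{-1}K_z\rangle_K$. Since $B\preceq I$, $B\preceq T/t$ and $I-P=t(L_K+t)^{-1}$,
$$\operatorname{Tr}B=\operatorname{Tr}(PB)+\operatorname{Tr}((I-P)B)\le\mathcal N(t)+\frac1n\sum_ik(z_i).$$
We have $0\le k\le\kappa^2/t\le n$ and $\int k\,d\rho_X=\mathcal N(t)$. As $\kappa^2\tau\le t$, inequality (11) gives $\int k\,d\nu\le\mathcal N(t)+1$. By independence and $e^{x/2}\le1+x$ on $[0,1]$,
$$\mathbb E\,e^{nW/4}\le e^{\mathcal N(t)/2}\Big(1+\frac{\mathcal N(t)+1}n\Big)^n\le e^{2\mathcal N(\lambda)+1}=\frac\delta3\,e^{n\omega/4}.\qquad∎$$

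Taking random signs for $\zeta$ turns Lemma 1 into a comparison of norms.

**Lemma 2.** *With confidence $1-\delta/3$, every $v\in\mathcal H_K$ satisfies*
$$\|v\|_\rho^2\le3\|v\|_Z^2+(3t+2\kappa^2\omega)\|v\|_K^2 .$$

**Proof.** All suprema in this proof are over $\|v\|_K\le1$. Let $Z'$ be an independent copy of $Z$, and let the $\zeta_i$ be i.i.d. uniform signs independent of both. Define
$$\Gamma=\sup_v\Big(\int v^2d\nu-3\|v\|_Z^2\Big),\qquad S=\sup_v\frac1n\sum_i(2\zeta_i-1)v(z_i)^2 .$$
Exchanging $z_i$ and $z_i'$ whenever $\zeta_i=-1$ preserves the law of $(Z,Z')$. It turns $v(z_i')^2-3v(z_i)^2$ into
$$(2\zeta_i-1)v(z_i')^2+(-2\zeta_i-1)v(z_i)^2 .$$
After the exchange, $\sup_v(\|v\|_{Z'}^2-3\|v\|_Z^2)$ is therefore at most a sum of two variables, each distributed as $S$. For $\theta>0$, Jensen's inequality over $Z'$ and then Cauchy–Schwarz give
$$\mathbb E\,e^{\theta\Gamma}\le\mathbb E\exp\Big(\theta\sup_v\big(\|v\|_{Z'}^2-3\|v\|_Z^2\big)\Big)\le\mathbb E\,e^{2\theta S}.$$

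The signs are sub-Gaussian because $\cosh x\le e^{x^2/2}$. Take $\phi_i=K_{z_i}/\kappa$ in Lemma 1. For $\|v\|_K\le1$,
$$\frac2n\sum_i\zeta_iv(z_i)^2=2\kappa\Big\langle v,\frac1n\sum_i\zeta_iv(z_i)\phi_i\Big\rangle_K\le2\kappa\sqrt{W(\|v\|_Z^2+t)}\le\kappa^2W+\|v\|_Z^2+t .$$
Hence $S\le\kappa^2W+t$. With $\theta=n/(8\kappa^2)$, Markov's inequality gives
$$\mathbb P(\Gamma>2t+2\kappa^2\omega)\le\mathbb E\,e^{n(W-\omega)/4}\le\delta/3 .$$
Finally, for $\|v\|_K\le1$, inequality (11) gives $\|v\|_\rho^2\le\int v^2d\nu+\kappa^2\tau\le\int v^2d\nu+t$. The lemma follows by homogeneity. ∎

**Proposition 2.** *In case (i), inequalities (6)–(8) hold together with confidence $1-\delta$.*

**Proof.** We have $1/n\sim\lambda^{2r+s}$, $\lambda\lesssim1$ and $\log(1/\delta)\lesssim q\lambda^{-s}$. Hence
$$\omega\lesssim q\lambda^{2r}\lesssim q\lambda,\qquad t\lesssim\lambda+\tau .$$
Lemma 2 now gives (8). Applied to the sample $X$, for which $\tau=0$, it gives (7).

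Next apply Lemma 1 to $X$ with $\zeta=\varepsilon/M$ and $\phi_i=1\in\mathbb R$. By Markov's inequality, $W\le\omega$ with confidence $1-\delta/3$, and this gives (6). A union bound over the three events finishes the proof. It needs no independence between $Z$ and $D$. ∎

### A.3. Proof of Theorem 1

*Case (i).* Propositions 1 and 2 give (4). For any $C>0$,
$$C\sqrt{q\tau}\le\frac{2\tau}{\lambda^*}+\frac{C^2q\lambda^*}8 .$$
Since $\lambda^*\le\lambda\lesssim\lambda^r$, inequality (3) follows after enlarging $C'$.

*Case (ii).* The hypotheses give $\log^4n\le n\lambda\lesssim n^{-r/(1-r)}\le1$. Hence $n\lesssim1$, $\lambda\sim1$ and $\log(1/\delta)\lesssim q$. It follows that $\frac1n\sum_iy_i^2\lesssim q$ with confidence $1-\delta$:

- If $q=1$, then $1/\delta\lesssim1$, and Markov's inequality applies because $\mathbb Ey_i^2\le\|f^\star\|_\rho^2+M^2\lesssim1$.
- If $q>1$, the sub-Gaussian tail bound gives $\max_i|y_i|\le M+M\sqrt{2\log(2n/\delta)}$ with confidence $1-\delta$.

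Comparing $g$ with $0$ in (1) gives $\lambda\|g\|_K^2\le\frac1n\sum_iy_i^2$. The first inequality in (10) used only (2), so $\|f\|_K\le\|g\|_K$ holds here too. Therefore
$$\|f-f^\star\|_\rho\le\kappa\|g\|_K+\|f^\star\|_\rho\lesssim\sqrt q\lesssim q\,n^{-\frac r{2r+s}},$$
which implies (3).

*Hybrid law.* Here $\rho_X-\nu=(1-\alpha)(\rho_X-\rho_X^*)$, so $\tau=(1-\alpha)\|\rho_X-\rho_X^*\|_{tv}$.

*Disclosure.* Under the averaging rule, record $i$ is disclosed exactly when some coordinate of $x_i-x_i^*$ has absolute value at most $\eta/(1-\alpha)$. One of these two independent vectors is uniform on $(a,b)^d$. Condition on the other. The coordinates of the uniform vector remain independent, and each lies in a given interval of length $2\eta/(1-\alpha)$ with probability at most $\beta$. The record thus escapes disclosure with probability at least $(1-\beta)^d$. Averaging over $i$ gives (5). ∎
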